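\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}
\title{Extremal Quantiles under Two-Way Clustering\\ with Unrestricted Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the limiting behavior of intermediate-order sample quantiles under two-way clustering. Whenever the sample quantile is consistent, its distribution is determined by three independent terms: a sum of row effects, a sum of column effects, and a Gaussian variable. No condition on the interaction of the latent factors or on conditional densities is needed. We deduce a necessary and sufficient condition for asymptotic Gaussianity at neighboring quantile levels and, for panels of comparable dimensions, the exact class of limit laws. We also prove Berry--Esseen bounds and extend the Gaussian limit to quantile regression. In a Gaussian random effects model, the limit changes from Gaussian to stable and back to Gaussian as the quantile moves into the tail.
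\end{abstract}

\section{Introduction}

Many empirical questions about risk concern quantiles far in the tail. Growth-at-risk (Adrian et al., 2022), for instance, is a low quantile of output growth estimated from a panel of countries. When the quantile level $\tau$ tends to zero while the expected number of tail observations diverges, sample quantiles and regression quantiles are asymptotically Gaussian under independence or weak dependence (Chernozhukov, 2005).

Panels and matched data, however, are often strongly dependent along both indices. Cameron, Gelbach, and Miller (2011) propose standard errors for such two-way clustering, and Davezies, D'Haultf{\oe}uille, and Guyonvarch (2021) develop its empirical process theory. Menzel (2021) shows that the interaction of row and column factors can make even a sample mean non-Gaussian.

Chiang, Kato, and Sasaki (2024), henceforth CKS, join these two literatures. Their Theorem 2.1 gives a Gaussian limit for intermediate-order quantiles, including in degenerate cases. As in the sparse network asymptotics of Graham (2024), their assumptions make the interaction negligible next to the idiosyncratic noise. They also require regularly varying conditional densities that are dominated by the marginal density, and Lyapunov conditions. This leaves open whether the Gaussianity comes from the tail or from these assumptions, and what happens without them.

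We show that the interaction never needs to be restricted. Theorem \ref{t:main} approximates the distribution of the sample quantile using sums of independent variables, under a single condition that is necessary for consistency. Theorem \ref{t:limits} then characterizes Gaussian limits and identifies the other possible limits. In particular, the conclusion of CKS holds under their condition on the marginal tail and a Lindeberg condition alone (Corollary \ref{c:clt}). Theorem \ref{t:be} bounds the error of the Gaussian approximation in finite samples. For an $N\times N$ panel with dominated conditional densities, the bound has the optimal order $(N^2\tau)^{-1/2}+\tau^{1/2}$.

Recent work on two-way clustering does not cover this problem. Hounyo and Lin (2026) study quantile regression at a fixed level, assuming that the interaction vanishes or is dominated. Le Minh (2026) allows a non-negligible interaction in $U$-statistics. He assumes a contraction condition and bounded kurtosis, and indicators of rare events violate the latter. Berry--Esseen bounds are available for generalized $U$-statistics (Zhang, 2022) and for a randomized estimator of a two-way mean (Hounyo, Lin, Song, and Wang, 2026).

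Our techniques have several antecedents. That a degenerate statistic with a changing kernel can be Gaussian goes back to Hall (1984), Jammalamadaka and Janson (1986), and de Jong (1987). The new point is that, for tail indicators, the required spectral condition holds automatically whenever the interaction matters. We combine this with the characteristic function method of Tikhomirov (1980) and a decomposition in the spirit of Barbour, Karo\'nski, and Ruci\'nski (1989).

Section 2 treats unconditional quantiles, Section 3 treats quantile regression, and Section 4 summarizes. The proofs are in the appendix.

\section{Extremal Quantiles}
\subsection{The Setup and Estimation}

We observe
\[
Y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad 1\le i\le N,\quad 1\le t\le T,
\]
where $(\alpha_i)$, $(\gamma_t)$, and $(\varepsilon_{it})$ are independent families of i.i.d.\ random elements. The function $f$ and the latent distributions may change with the sample size. The distribution function $F$ of $Y_{it}$ is fixed and continuous. Let $\beta(u)=\inf\{y:F(y)>u\}$, and let $\hat\beta(u)$ be any minimizer of $b\mapsto\sum_{i,t}\rho_u(Y_{it}-b)$, where $\rho_u(y)=y(u-\ind\{y<0\})$. All limits are taken along sequences with
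\begin{equation}\label{e:regime}
N\to\infty,\qquad T\to\infty,\qquad \tau\to0,\qquad k\equiv NT\tau\to\infty.
\end{equation}
We write $n=N\wedge T$ and $r=(N\vee T)/n$.

Define $I_{it}(u)=\ind\{Y_{it}\le\beta(u)\}$ and $S(u)=\sum_{i,t}I_{it}(u)$. The first-order condition for $\hat\beta$ gives, for all $\tau',u\in(0,1)$,
\begin{equation}\label{e:inv}
\{S(u)>NT\tau'\}\subset\{\hat\beta(\tau')\le\beta(u)\}=\{F(\hat\beta(\tau'))\le u\}\subset\{S(u)\ge NT\tau'\}.
\end{equation}
With $p_i(u)=E[I_{it}(u)\mid\alpha_i]$ and $q_t(u)=E[I_{it}(u)\mid\gamma_t]$, define the row effects, the column effects, and their total by
\[
R_i(u)=T(p_i(u)-u),\qquad C_t(u)=N(q_t(u)-u),\qquad L(u)=\sum_iR_i(u)+\sum_tC_t(u).
\]
The remainder $D(u)=S(u)-NTu-L(u)$ collects the interaction and the idiosyncratic noise. It is uncorrelated with $L(u)$, and $ED(u)^2\le NTu$. Moreover,
\begin{equation}\label{e:var}
V(u)\equiv\Var(S(u))=NTu(1-u)+(1-T^{-1})NER_1(u)^2+(1-N^{-1})TEC_1(u)^2.
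\end{equation}
We abbreviate $V=V(\tau)$. Since $p_1$ and $q_1$ are nondecreasing in $u$,
\begin{equation}\label{e:mono}
NE|R_1(u)-R_1(u')|\ \vee\ TE|C_1(u)-C_1(u')|\le2NT|u-u'|.
\end{equation}
This inequality takes the place of assumptions on conditional densities.

\subsection{Asymptotic Theory for the Extremal Quantiles}

We use the following two assumptions.

\begin{assumption}\label{a:rv}
Near zero, $\beta$ is differentiable, and $\beta'$ is regularly varying with exponent $-\xi-1$.
\end{assumption}

\begin{assumption}\label{a:share}
For every $\epsilon>0$,
\[
E[p_1(\tau)\ind\{Tp_1(\tau)>\epsilon k\}]+E[q_1(\tau)\ind\{Nq_1(\tau)>\epsilon k\}]=o(\tau).
\]
\end{assumption}

Assumption \ref{a:rv} is Assumption 2.1(i) of CKS and concerns only the marginal distribution. Assumption \ref{a:share} says that a negligible part of the tail probability comes from clusters that would each hold a fixed share of the $k$ tail observations. Our main theorem shows that it is necessary for consistency and sufficient for a distributional approximation. Throughout, $Z$ is standard normal and independent of everything else.

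\begin{theorem}\label{t:main}
(i) If $F(\hat\beta(\tau))/\tau\pto1$, then Assumption \ref{a:share} holds.

(ii) If Assumption \ref{a:share} holds, then for every sequence $u\sim\tau$,
\[
\sup_{0<\tau'<1}\Big|P\big(\hat\beta(\tau')\le\beta(u)\big)-P\big(L(u)+\sqrt k\,Z\ge NT(\tau'-u)\big)\Big|\to0.
\]
\end{theorem}

The proof is in Appendix \ref{s:main}, and its idea is as follows. The remainder $D$ can matter only if $L$ concentrates at the scale $\sqrt k$. In that case we show that, given that cell $(1,1)$ falls in the tail, $p_1=O_p(\tau+1/T)$ and $q_1=O_p(\tau+1/N)$. Hence
\[
p_1q_1/\tau=O_p(\tau+1/N+1/T+1/k),
\]
and the four terms vanish by the four requirements in \eqref{e:regime}. The Schur test then shows that the interaction kernel has no singular value of order $\sqrt\tau$. Singular values of that order are what would produce the non-Gaussian limits of Menzel (2021).

To describe the limits, take any scale $v>0$ with $v=o(k)$, put $s=v/(NT)$, and define
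\[
\Xi(h)=\frac{\hat\beta(\tau+hs)-\beta(\tau+hs)}{s\beta'(\tau)},\qquad h\in\mathbb R.
\]
Borrowing a term from efficiency theory, we call a law $G$ the \emph{regular limit} at scale $v$ if $\Xi(h)\dto G$ for every $h$. Thus the limit must not change when the level moves by an amount comparable to the sampling error. Part (iv) below shows that this is often automatic, for example if there is a constant $K$ such that, almost surely,
\begin{equation}\label{e:lip}
p_1(\cdot)\text{ and }q_1(\cdot)\text{ are $K$-Lipschitz on }[0,2\tau].
\end{equation}

\begin{theorem}\label{t:limits}
Suppose that Assumption \ref{a:rv} holds.

(i) $G$ is the regular limit if and only if $-(L(\tau+hs)+\sqrt kZ)/v\dto G$ for every $h$.

(ii) Let $x_h$ and $y_h$ be $R_1(\tau+hs)/v$ and $C_1(\tau+hs)/v$, each centered at a median. Then $N(0,1)$ is the regular limit if and only if, for every $h$ and every $\epsilon>0$,
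\begin{align*}
NP(|x_h|>\epsilon)+TP(|y_h|>\epsilon)&\to0,\\
NE[x_h\ind\{|x_h|>1\}]+TE[y_h\ind\{|y_h|>1\}]&\to0,\\
N\Var(x_h\ind\{|x_h|\le1\})+T\Var(y_h\ind\{|y_h|\le1\})+k/v^2&\to1.
\end{align*}

(iii) Fix $F$ and sequences $N,T,\tau$ with $r\tau\to0$, as is the case if $N\asymp T$. The regular limits that arise from some sequence of models and scales are exactly the infinitely divisible laws with L\'evy measure on $(-\infty,0)$ and finite nonnegative mean.

(iv) If $ns\to\infty$ or \eqref{e:lip} holds, then $\Xi(0)\dto G$ already implies that $G$ is the regular limit.
\end{theorem}

CKS work at the scale $v=\sqrt V$. For a fixed $m>1$, their statistic is
\[
\hat Z_{NT}=\frac{k}{\sqrt V}\cdot\frac{\hat\beta(\tau)-\beta(\tau)}{\beta(m\tau)-\beta(\tau)}.
\]
At this scale a Lindeberg condition suffices.

\begin{assumption}\label{a:lind}
Let $s=\sqrt V/(NT)$. For every $h\in\mathbb R$ and $\epsilon>0$, with $u=\tau+hs$,
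\[
NE[R_1(u)^2\ind\{|R_1(u)|>\epsilon\sqrt V\}]+TE[C_1(u)^2\ind\{|C_1(u)|>\epsilon\sqrt V\}]=o(V).
\]
\end{assumption}

The case $h=0$ forces $s=o(\tau)$ (Lemma \ref{l:incr}), so these levels eventually lie in $(0,1)$.

\begin{corollary}\label{c:clt}
Under Assumptions \ref{a:rv} and \ref{a:lind}, $\hat Z_{NT}\dto N(0,\xi^2/(m^{-\xi}-1)^2)$, where the variance is read as $(\log m)^{-2}$ if $\xi=0$.
\end{corollary}

The corollary contains Theorem 2.1 of CKS when their assumptions are read as their proof uses them. Their Assumption 2.3 is used uniformly in the latent factors, which gives \eqref{e:lip}. Then $|R_1(\tau+hs)-R_1(\tau)|\le K|h|\sqrt V/N$, and similarly for columns, so Assumption \ref{a:lind} reduces to its case $h=0$. That case follows from their Lyapunov conditions 2.4(i)--(ii), which are used with centered moments. (Section \ref{s:ex} shows that the centering is needed.) Their Assumptions 2.1(ii), 2.2, 2.3(iii), and 2.4(iii) can therefore be deleted, and \eqref{e:lip} is not required either. For instance, their Assumption 2.2(iii) excludes every model $Y_{it}=f(\alpha_i,\gamma_t)$ without idiosyncratic noise, whereas our results allow such models.

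\subsection{Accuracy of the Gaussian Approximation}

Let $s=\sqrt V/(NT)$, and define
\begin{gather*}
\ell(u)=\frac{NE|R_1(u)|^3+TE|C_1(u)|^3}{V^{3/2}},\qquad \bar\ell=\sup_{|u-\tau|\le\tau/2}\ell(u),\\
\delta=k^{-1/2}+\tau^{1/2}+\min\{(r\tau)^{1/2},n^{-1/4}\}.
\end{gather*}
The number $\delta$ does not depend on the model, and it vanishes under \eqref{e:regime}.

\begin{theorem}\label{t:be}
There is an absolute constant $c_0$ such that, for every model, all $N,T\ge2$, and all $\tau\le1/2$,
\begin{align}
\sup_{0<\tau'<1}\big|P(\hat\beta(\tau')\le\beta(\tau))-\Phi((\tau-\tau')/s)\big|&\le c_0(\ell(\tau)+\delta),\label{e:be1}\\
\sup_{z\in\mathbb R}\big|P(F(\hat\beta(\tau))\le\tau+zs)-\Phi(z)\big|&\le c_0(\bar\ell^{1/2}+\delta).\label{e:be2}
\end{align}
If $p_1(3\tau/2)\vee q_1(3\tau/2)\le K\tau$ almost surely, then both left-hand sides are at most
\begin{equation}\label{e:be3}
c_0\big(k^{-1/2}+K\sqrt{r\tau}\big).
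\end{equation}
\end{theorem}

The proof is in Appendix \ref{s:be}. For $N=T$, neither term in \eqref{e:be3} can be improved; see Section \ref{s:ex}. In this class of models, the worst-case accuracy in \eqref{e:be1} thus improves as the quantile moves into the tail, until $\tau\asymp1/N$.

\subsection{Variance Estimation for the Extremal Quantiles}

Let $\hat e_{it}=\ind\{Y_{it}\le\hat\beta(\tau)\}-\tau$. Following Cameron, Gelbach, and Miller (2011), set
\[
\hat V=\sum_i\Big(\sum_t\hat e_{it}\Big)^2+\sum_t\Big(\sum_i\hat e_{it}\Big)^2-k,\qquad \hat s=\frac{(\hat V\vee0)^{1/2}}{NT}.
\]
An interval of the type proposed by Woodruff (1952) avoids estimating $\xi$.

\begin{proposition}\label{p:var}
Under Assumption \ref{a:lind}, $\hat V/V\pto1$, and for every $z>0$,
\[
P\big(\hat\beta(\tau-z\hat s)\le\beta(\tau)<\hat\beta(\tau+z\hat s)\big)\to2\Phi(z)-1.
\]
\end{proposition}

The estimator in Section 2.3 of CKS adds $k$ where we subtract it. It therefore estimates $V+2k$, which is asymptotically $3V$ for independent data.

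\subsection{Examples}\label{s:ex}

Our first example is, up to scale, the additive simulation design of CKS with equal variances. The appearance of stable laws parallels the random energy model (Bovier, Kurkova, and L\"owe, 2002; Ben Arous, Bogachev, and Molchanov, 2005).

\begin{proposition}\label{p:gauss}
Let $Y_{it}=\alpha_i+\gamma_t+\varepsilon_{it}$ with standard normal components, $N=T$, and $\tau=N^{-\kappa}$.

(i) If $0<\kappa<4/3$, then Corollary \ref{c:clt} applies.

(ii) If $4/3<\kappa<1+\sqrt3/2$, then at a suitable scale the regular limit is stable with index $2/(\sqrt{3\kappa}-1)\in(1,2)$.

(iii) If $1+\sqrt3/2<\kappa<2$, then $N(0,1)$ is the regular limit at scale $\sqrt k$, while $\hat Z_{NT}\pto0$.
\end{proposition}

The second example concerns the order of \eqref{e:be3}. For independent data, the probability in \eqref{e:be1} is constant while $NT\tau'$ moves between consecutive integers, so the term $k^{-1/2}$ is needed. The term $\sqrt\tau$ dominates when $N\tau\to\infty$, and it is then attained by the following model, which has $K=3$.

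\begin{proposition}\label{p:sharp}
Let $N=T$ and $N\tau\to\infty$, and let $\alpha_i,\gamma_t$ be uniform on $\{-1,1\}$. Given $(\alpha_i,\gamma_t)$, let the distribution function of $F(Y_{it})$ be linear on $[0,\tau]$ and on $[\tau,1]$, with value $\tau+\frac\tau3\{\alpha_i\gamma_t+(\alpha_i+\gamma_t)/\sqrt{N\tau}\}$ at $\tau$. Then $\frac12-P(\hat\beta(\tau)\le\beta(\tau))\sim c\sqrt\tau$ for some $c>0$.
\end{proposition}

The last example shows why the Lyapunov conditions must be centered. Let $\alpha_i$ be uniform on $(0,1)$, with no column factor. Given $\alpha_i$, let $Y_{it}$ have density $1+\ind\{\alpha_i<y\}-y$ on $(0,1/2)$ and a constant density on $(1/2,1)$. Then $F$ is uniform. Take $\tau=1/N$ and $T=N^3$. Near zero the conditional densities lie in $[1/2,2]$ and tend to one, so the assumptions of CKS hold as printed, with uncentered moments. Yet for $u\sim\tau$,
\[
L(u)/N^2=\sum_i(Nu-N\alpha_i)_+-(Nu)^2/2
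\]
has a centered compound Poisson limit, while $\sqrt k=o(N^2)$ and $V\sim N^4/3$. By Theorem \ref{t:limits}(i), the limit of $\hat Z_{NT}$ is not Gaussian.

\section{Extension to Quantile Regressions}

Now let $(Y_{it},X_{it})$ be a function of $(\alpha_i,\gamma_t,\varepsilon_{it})$ with a fixed marginal law and continuous conditional distribution functions $F(\cdot\mid x)$. Suppose that $F^{-1}(u\mid x)=x'\beta(u)$ for small $u$, and let $\hat\beta(\tau)$ minimize $\sum_{i,t}\rho_\tau(Y_{it}-X_{it}'b)$. Redefine $I_{it}(u)=\ind\{Y_{it}\le X_{it}'\beta(u)\}$, with $S$, $R_i$, and $C_t$ as before, and put
\[
W=\sum_{i,t}(I_{it}(\tau)-\tau)X_{it},\qquad V=\mathrm{tr}\,\Var(W),\qquad s=\sqrt V/(NT).
\]

\begin{assumption}\label{a:x}
$X$ is bounded, its first coordinate is one, and $E[XX']$ is positive definite. As $u\to0$, $\partial F^{-1}(u\mid x)/\partial u\sim H(x)g(u)$ uniformly on the support of $X$, where $g$ is regularly varying and $H$ is bounded away from zero and infinity.
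\end{assumption}

\begin{assumption}\label{a:xl}
Assumption \ref{a:lind} holds with the present $V$. It also holds when $R_1(u)$ and $C_1(u)$ are replaced by the norms of $TE[(I_{11}(\tau)-\tau)X_{11}\mid\alpha_1]$ and $NE[(I_{11}(\tau)-\tau)X_{11}\mid\gamma_1]$.
\end{assumption}

Assumption \ref{a:x} follows from Conditions R1--R3 of Chernozhukov (2005), which are Assumptions 3.1--3.3 of CKS. Assumption \ref{a:xl} replaces their Assumptions 3.4--3.8.

\begin{theorem}\label{t:qr}
Under Assumptions \ref{a:x} and \ref{a:xl}, with $\mathcal Q_H=E[XX'/H(X)]$,
\[
\frac{\hat\beta(\tau)-\beta(\tau)}{s\,g(\tau)}=-\mathcal Q_H^{-1}\frac{W}{\sqrt V}+o_p(1).
\]
Along any subsequence on which $\Var(W)/V\to\Omega$, the limit law is $N(0,\mathcal Q_H^{-1}\Omega\mathcal Q_H^{-1})$.
\end{theorem}

The proof is in Appendix \ref{s:qr}. If $\Var(W)$ has a bounded condition number, it follows that
\[
\frac{NT}{g(\tau)}\Var(W)^{-1/2}\mathcal Q_H(\hat\beta(\tau)-\beta(\tau))\dto N(0,I).
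\]
When $\Omega$ is singular, we make no claim about the directions that converge at a faster rate.

\section{Summary}

At intermediate orders, the interaction between the two clustering dimensions cannot by itself make a consistent sample quantile non-Gaussian. Gaussianity fails only through influential rows or columns. We have characterized when this happens and which regular limits result, and have bounded the error of the Gaussian approximation. For quantile regression our conditions are only sufficient. Extreme orders, at which $NT\tau$ stays bounded, are not treated.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adrian, T., F. Grinberg, N. Liang, S. Malik, and J. Yu (2022): ``The term structure of growth-at-risk,'' \emph{AEJ: Macroeconomics}, 14, 283--323.

Barbour, A. D., M. Karo\'nski, and A. Ruci\'nski (1989): ``A central limit theorem for decomposable random variables with applications to random graphs,'' \emph{J. Combin. Theory B}, 47, 125--145.

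Ben Arous, G., L. Bogachev, and S. Molchanov (2005): ``Limit theorems for sums of random exponentials,'' \emph{Probab. Theory Related Fields}, 132, 579--612.

Bovier, A., I. Kurkova, and M. L\"owe (2002): ``Fluctuations of the free energy in the REM and the $p$-spin SK models,'' \emph{Ann. Probab.}, 30, 605--651.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust inference with multiway clustering,'' \emph{J. Bus. Econom. Statist.}, 29, 238--249.

Chernozhukov, V. (2005): ``Extremal quantile regression,'' \emph{Ann. Statist.}, 33, 806--839.

Chiang, H. D., R. Kato, and Y. Sasaki (2024): ``Extremal quantiles under two-way clustering,'' arXiv:2402.19268.

Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Ann. Statist.}, 49, 845--862.

de Jong, P. (1987): ``A central limit theorem for generalized quadratic forms,'' \emph{Probab. Theory Related Fields}, 75, 261--277.

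Esseen, C.-G. (1968): ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, 9, 290--308.

Graham, B. S. (2024): ``Sparse network asymptotics for logistic regression under possible misspecification,'' \emph{Econometrica}, 92, 1837--1868.

Hall, P. (1984): ``Central limit theorem for integrated square error of multivariate nonparametric density estimators,'' \emph{J. Multivariate Anal.}, 14, 1--16.

Hjort, N. L., and D. Pollard (1993): ``Asymptotics for minimisers of convex processes,'' arXiv:1107.3806.

Hounyo, U., and J. Lin (2026): ``A two-way cluster-robust variance estimator for quantile regression,'' arXiv:2602.16376.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026): ``Uniform inference for two-way clustered data,'' arXiv:2611.16584.

Jammalamadaka, S. R., and S. Janson (1986): ``Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances,'' \emph{Ann. Probab.}, 14, 1347--1358.

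Kallenberg, O. (2002): \emph{Foundations of Modern Probability}, 2nd ed., Springer.

Knight, K. (1998): ``Limiting distributions for $L_1$ regression estimators under general conditions,'' \emph{Ann. Statist.}, 26, 755--770.

Le Minh, T. (2026): ``Uniform inference for $U$-statistics of exchangeable arrays under degeneracy,'' arXiv:2611.11388.

Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89, 2143--2188.

Petrov, V. V. (1995): \emph{Limit Theorems of Probability Theory}, Oxford University Press.

Tikhomirov, A. N. (1980): ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory Probab. Appl.}, 25, 790--809.

von Bahr, B., and C.-G. Esseen (1965): ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, 36, 299--303.

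Woodruff, R. S. (1952): ``Confidence intervals for medians and other position measures,'' \emph{J. Amer. Statist. Assoc.}, 47, 635--646.

Zhang, Z.-S. (2022): ``Berry--Esseen bounds for generalized $U$-statistics,'' \emph{Electron. J. Probab.}, 27; arXiv:2104.03479.\par}

\appendix
\section*{Appendix}

The symbol $\lesssim$ hides a constant that does not depend on the sample size; in Appendix \ref{s:be} the constant is absolute. An \emph{array} is a family $\zeta_{it}=\zeta(\alpha_i,\gamma_t,\varepsilon_{it})$. If it is centered, its \emph{projections} are $TE[\zeta_{it}\mid\alpha_i]$ and $NE[\zeta_{it}\mid\gamma_t]$, and its \emph{remainder} is $w_{it}=\zeta_{it}-E[\zeta_{it}\mid\alpha_i]-E[\zeta_{it}\mid\gamma_t]$. These $N+T+NT$ variables are uncorrelated and add up to $\sum_{i,t}\zeta_{it}$. We use three classical facts.

\begin{itemize}
\item[(F1)] If $U_j$ are independent with medians $m_j$, then
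\[
\sup_zP\Big(\Big|\sum_jU_j-z\Big|\le1\Big)\lesssim\Big(\sum_jE[1\wedge(U_j-m_j)^2]\Big)^{-1/2}.
\]
This is the inequality of Esseen (1968) combined with the weak symmetrization inequality.
\item[(F2)] If two laws have characteristic functions $\phi_1,\phi_2$ and one has a density bounded by one, then their Kolmogorov distance is $\lesssim\int_{-M}^M|\phi_1-\phi_2|(\theta)|\theta|^{-1}d\theta+M^{-1}$ for all $M>0$ (Petrov, 1995, Chapter 5).
\item[(F3)] Let $U_j$ form a null array, meaning that they are independent and $\max_jP(|U_j|>\epsilon)\to0$ for all $\epsilon>0$. Any limit law of $\sum_jU_j$ is infinitely divisible. Convergence holds if and only if $\sum_jP(U_j\in\cdot)$ converges to the L\'evy measure $\nu$ vaguely on $[-\infty,\infty]\setminus\{0\}$, and the sums of the means and of the variances of $U_j\ind\{|U_j|\le M\}$ converge to the corresponding truncated characteristics of the limit. Here $M>0$ is any number with $\nu\{\pm M\}=0$ (Kallenberg, 2002, Chapter 15).
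\end{itemize}
When applying (F3), we split constants and Gaussian summands into many small independent pieces.

\section{Proof of Theorem \ref{t:main}}\label{s:main}

\begin{proof}
(i) For every $\epsilon>0$, \eqref{e:inv} gives $P(S((1+\epsilon)\tau)\ge k)\to1$. Hence
\[
E(1-S(\tau)/k)_+\le o(1)+E[S((1+\epsilon)\tau)-S(\tau)]/k=o(1)+\epsilon.
\]
Since $ES(\tau)=k$, it follows that $E|S(\tau)/k-1|\to0$, and Lemma \ref{l:lln} applies.

(ii) By \eqref{e:mono}, $E|L(u)-L(\tau)|=o(k)$, so Lemma \ref{l:lln} carries Assumption \ref{a:share} from $\tau$ to $u$. The Kolmogorov distance between $\sqrt{NTu}\,Z$ and $\sqrt kZ$ tends to zero. We may therefore take $u=\tau$ and drop it from the notation. By \eqref{e:inv} and the continuity of the law of $L+\sqrt kZ$, it suffices to show that the Kolmogorov distance between $L+D$ and $L+\sqrt kZ$ tends to zero.

Let $\bar p,\bar q$ be medians of $p_1,q_1$. They lie in $[0,2\tau]$ by Markov's inequality. Put
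\begin{equation}\label{e:Lambda}
\Lambda=NE\Big[1\wedge\frac{T^2(p_1-\bar p)^2}{k}\Big]+TE\Big[1\wedge\frac{N^2(q_1-\bar q)^2}{k}\Big].
\end{equation}
Passing to subsequences, we may assume that $\Lambda\to\infty$ or $\Lambda=O(1)$.

If $\Lambda\to\infty$, then (F1) gives $\sup_zP(|L/\sqrt k-z|\le M)\to0$ for every $M$. Adding an $O_p(1)$ variable to $L/\sqrt k$ therefore changes its distribution function by $o(1)$ uniformly. Both $D/\sqrt k$ and $Z$ are such variables.

If $\Lambda=O(1)$, fix $\theta$ and apply Lemma \ref{l:key} with
\[
\zeta_{it}=\theta(I_{it}-\tau),\qquad a_i=\theta T(p_i-\bar p)/\sqrt k,\qquad b_t=\theta N(q_t-\bar q)/\sqrt k.
\]
By its first assertion, $Ew_{11}^2/\tau=\theta^2\{\tau(1-\tau)-\Var(p_1)-\Var(q_1)\}/\tau\to\theta^2$. So the characteristic functions of $(L+D)/\sqrt k$ and $L/\sqrt k+Z$ differ by $o(1)$ at each $\theta$. Their difference is also at most $|\theta|(E|D|/\sqrt k+E|Z|)\le2|\theta|$. Dominated convergence and (F2) finish the proof.
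\end{proof}

\subsection{Auxiliary Lemma: Law of Large Numbers for $S(\tau)$}

\begin{lemma}\label{l:lln}
Assumption \ref{a:share}, $L(\tau)/k\pto0$, and $E|S(\tau)/k-1|\to0$ are equivalent.
\end{lemma}

\begin{proof}
The variable $L/k$ is centered and at least $-2$, so it tends to zero in probability if and only if it does so in $L^1$. As $ED^2\le k$, the last two statements are equivalent.

Put $\pi_i=Tp_i/k$, so that $NE\pi_1=1$ and $\sum_iR_i/k=\sum_i\pi_i-1$. Truncation at $\epsilon$ gives
\[
E\Big|\sum_i\pi_i-1\Big|\le\sqrt\epsilon+2NE[\pi_1\ind\{\pi_1>\epsilon\}].
\]
With the same bound for columns, Assumption \ref{a:share} implies $E|L|/k\to0$.

Conversely, if $E|L|/k\to0$, conditioning on $(\alpha_i)$ gives $\sum_i\pi_i\to1$ in $L^1$. Then $(Ee^{-\pi_1})^N\to e^{-1}$, so $NE[\pi_1-1+e^{-\pi_1}]\to0$. The function $x-1+e^{-x}$ is nonnegative, and it exceeds a positive multiple of $x$ on $(\epsilon,\infty)$. Hence $NE[\pi_1\ind\{\pi_1>\epsilon\}]\to0$. The same argument applies to columns.
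\end{proof}

\subsection{Auxiliary Lemma: Asymptotic Behavior of the Remainder}

\begin{lemma}\label{l:key}
Suppose that Assumption \ref{a:share} holds and that $\Lambda=O(1)$ in \eqref{e:Lambda} for some numbers $\bar p,\bar q\in[0,2\tau]$. Then $Ep_1^2+Eq_1^2=o(\tau)$.

Further, let $w_{it}$ be the remainder of a centered array with $|\zeta_{it}|\lesssim I_{it}+\tau$. Let $a_i=a(\alpha_i)$ and $b_t=b(\gamma_t)$ satisfy $NE[1\wedge a_1^2]+TE[1\wedge b_1^2]=O(1)$, and put $\Pi=\sum_ia_i+\sum_tb_t$. Then
\[
E\exp\Big\{\im\Pi+\im k^{-1/2}\sum_{i,t}w_{it}\Big\}-\exp\Big\{-\frac{Ew_{11}^2}{2\tau}\Big\}Ee^{\im\Pi}\to0.
\]
\end{lemma}

\begin{proof}
Write $I,w,p,q$ for $I_{11},w_{11},p_1,q_1$. Let $P^*$ and $E^*$ denote probability and expectation given $I=1$. Suppose that $\chi\in[0,1]$ is independent of $I$ given $\alpha_1$. Assumption \ref{a:share} gives $E^*\chi=E[p\chi]/\tau\le\epsilon NE\chi+o(1)$ for every $\epsilon>0$. Therefore
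\begin{equation}\label{e:palm}
E\chi=O(1/N)\quad\Longrightarrow\quad E^*\chi\to0.
\end{equation}

\emph{Step 1: the row and column of a tail observation.} Let $\mathcal E=\{T|p-\bar p|>\sqrt k\}$. Since $\Lambda=O(1)$, we have $P(\mathcal E)=O(1/N)$ and $E[(p-\bar p)^2\ind_{\mathcal E^c}]=O(\tau/T)$. By \eqref{e:palm}, $P^*(\mathcal E)\to0$. If $p>4\tau+M/T$, then $p\le Tp^2/M\le4T(p-\bar p)^2/M$. It follows that
\[
P^*(p>4\tau+M/T)\le o(1)+O(1/M).
\]
Thus, under $P^*$, $p=O_p(\tau+1/T)$, and likewise $q=O_p(\tau+1/N)$. Consequently $Ep^2+Eq^2=\tau E^*[p+q]=o(\tau)$, and by \eqref{e:regime},
\begin{equation}\label{e:prod}
P^*(pq>\eta^2\tau)\to0\quad\text{for every }\eta>0.
\end{equation}
We also have $|w|\lesssim I+\pi$, where $\pi=p+q+\tau$ satisfies $E\pi^2=o(\tau)$. In particular $w$ is bounded and $\sigma^2\equiv Ew^2/\tau=O(1)$.

\emph{Step 2: removing one row and one column.} All estimates below are uniform in $\lambda\in[0,1]$. Write
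\[
\Pi+\lambda k^{-1/2}\sum_{i,t}w_{it}=\Theta+A+B+\lambda k^{-1/2}w,
\]
where
\[
A=a_1+\lambda k^{-1/2}\sum_{t\ge2}w_{1t},\qquad B=b_1+\lambda k^{-1/2}\sum_{i\ge2}w_{i1}.
\]
Then $\Theta$ involves only latent variables with $i,t\ge2$. The variable $A$ depends on $\alpha_1$ and $(\gamma_t,\varepsilon_{1t})_{t\ge2}$, while $B$ depends on $\gamma_1$ and $(\alpha_i,\varepsilon_{i1})_{i\ge2}$. So $A$ and $B$ are independent.

Put $\bar A=1\wedge|A|$ and $\bar B=1\wedge|B|$. We have $E\bar A^2\le2E[1\wedge a_1^2]+2TEw^2/k=O(1/N)$, and similarly $E\bar B^2=O(1/T)$. By \eqref{e:palm} and its column version, $E^*[\bar A^2+\bar B^2]\to0$. Hence
\begin{equation}\label{e:k1}
E[w^2(\bar A+\bar B)]\lesssim\tau E^*[\bar A+\bar B]+E\pi^2=o(\tau).
\end{equation}
We next claim that
\begin{equation}\label{e:k2}
E[|w|\bar A\bar B]=o\big(\sqrt{\tau/(NT)}\big).
\end{equation}
By independence, $\|\bar A\bar B\|_2=O((NT)^{-1/2})$. The variables $\pi$ and $I\ind\{pq>\eta^2\tau\}$ have $L^2$ norm $o(\sqrt\tau)$, the latter by \eqref{e:prod}. The Cauchy--Schwarz inequality handles their contributions. For the rest, note that $p,q>0$ almost surely on $\{I=1\}$. The Schur test gives
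\[
E[I\ind\{pq\le\eta^2\tau\}\bar A\bar B]\le\eta\sqrt\tau\,E\Big[\frac{I\bar A}{\sqrt p}\cdot\frac{I\bar B}{\sqrt q}\Big]\le\eta\sqrt\tau\,\|\bar A\|_2\|\bar B\|_2,
\]
because $E[I\mid\alpha_1,A]=p$ and $E[I\mid\gamma_1,B]=q$. As $\eta$ is arbitrary, \eqref{e:k2} follows.

\emph{Step 3: a differential equation.} Let $\phi(\lambda)=E\exp\{\im\Pi+\im\lambda k^{-1/2}\sum_{i,t}w_{it}\}$. By symmetry and a Taylor expansion in $w$,
\[
\phi'(\lambda)=\frac{\im NT}{\sqrt k}E[we^{\im(\Theta+A+B)}]-\frac\lambda\tau E[w^2e^{\im(\Theta+A+B)}]+O(k^{-1/2}).
\]
Since $E[w\mid\alpha_1,\Theta,A]=E[w\mid\gamma_1,\Theta,B]=0$,
\[
E[we^{\im(\Theta+A+B)}]=E[we^{\im\Theta}(e^{\im A}-1)(e^{\im B}-1)].
\]
The first term of $\phi'$ is therefore $o(1)$ by \eqref{e:k2}. By \eqref{e:k1} and the independence of $w$ and $\Theta$, the second term is $-\lambda\sigma^2Ee^{\im\Theta}+o(1)$. Finally, $|Ee^{\im\Theta}-\phi(\lambda)|\lesssim E\bar A+E\bar B+k^{-1/2}\to0$. Thus $\phi'(\lambda)=-\lambda\sigma^2\phi(\lambda)+o(1)$. Multiplying by $e^{\lambda^2\sigma^2/2}$ and integrating over $[0,1]$ proves the lemma.
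\end{proof}

\section{Proof of Theorem \ref{t:limits}}

\begin{proof}
(i) By Assumption \ref{a:rv}, $s=o(\tau)$, and the uniform convergence theorem for regularly varying functions,
\[
\beta(\tau+(h+z)s)-\beta(\tau+hs)=(z+o(1))s\beta'(\tau).
\]
Hence $\Xi(h)\dto G$ if and only if, at every continuity point $z$ of $G$,
\begin{equation}\label{e:reg}
P\big(\hat\beta(\tau+hs)\le\beta(\tau+(h+z)s)\big)\to G(z).
\end{equation}
Either side of the asserted equivalence implies Assumption \ref{a:share}: the left by Theorem \ref{t:main}(i), and the right by Lemma \ref{l:lln}, since $v=o(k)$. By Theorem \ref{t:main}(ii), the probability in \eqref{e:reg} then equals
\[
P\big(-\{L(\tau+(h+z)s)+\sqrt kZ\}/v\le z\big)+o(1).
\]
For fixed $z$, $h+z$ ranges over $\mathbb R$ as $h$ does. This proves (i).

(ii) The variable $L(\tau+hs)/v$ is a sum of $N$ copies of $x_h$ and $T$ copies of $y_h$, all independent, minus the constant $NEx_h+TEy_h$. If $(L(\tau+hs)+\sqrt kZ)/v$ converges in law, then $k/v^2=O(1)$, and (F1) gives $NE[1\wedge x_h^2]+TE[1\wedge y_h^2]=O(1)$. So the copies form a null array. The three displayed conditions also imply that $k/v^2=O(1)$ and that the array is null. In either direction (F3) applies. For the limit $N(0,1)$, its three conditions are the displayed ones.

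(iii) Let $G$ be a regular limit, and let $G^-$ be its reflection, which is the limit law of $(L(\tau)+\sqrt kZ)/v$. Since $v\gtrsim\sqrt k$, the centered variables $R_i/v$ and $C_t/v$ are at least $-O(\sqrt{r\tau})=o(1)$. They therefore tend to zero in $L^1$ and form a null array. By (F3), $G^-$ is infinitely divisible with L\'evy measure on $(0,\infty)$. For fixed $M$, each of these summands $U$ eventually satisfies
\[
E[U\ind\{|U|\le M\}]=-E[U\ind\{U>M\}]\le0.
\]
So the truncated drifts of $G^-$ are nonpositive. They increase to its mean as $M\to\infty$, and this mean is thus finite and nonpositive.

For the converse, assume by symmetry that $N\le T$. Then $\sqrt k=o(T)$, and we can choose $v$ with $\sqrt k=o(v)$ and $v=o(k\wedge T)$. Let $\nu$ be a finite measure on a bounded subset of $(0,\infty)$. Let $\alpha_i^0$ have law $\nu/N$ on $(0,\infty)$, with its remaining mass at zero, and put $\alpha_i=\alpha_i^0-E\alpha_i^0$. Use no column factor, and given $\alpha_i$ let $F(Y_{it})$ have distribution function
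\[
u\mapsto u+\frac{v\alpha_i}{T}\min\{2u/\tau,\,1,\,2(1-u)\}.
\]
This is eventually increasing, because $-O(1/N)\le\alpha_i\le O(1)$ and $v=o(k\wedge T)$. Its mean is $u$, so the marginal law is $F$. For all $u\in[\tau/2,1/2]$ we have $L(u)/v=\sum_i\alpha_i$, which converges to the centered compound Poisson law with L\'evy measure $\nu$.

Now let the target $G^-$ have mean $\mu\le0$, Gaussian variance $\sigma^2$, and L\'evy measure $\nu$ on $(0,\infty)$. Let $\nu_j$ be the restriction of $\nu$ to $[1/j,j]$, plus mass $\sigma^2j^2$ at $1/j$ and mass $|\mu|/j$ at $j$. Then $\int(e^{\im\theta x}-1-\im\theta x)\nu_j(dx)$ converges to the characteristic exponent of $G^-$. Use the construction with $\nu_j$, let $j\to\infty$ slowly enough, and apply (i).

(iv) Suppose first that
\begin{equation}\label{e:local}
\Var(S(\tau+hs)-S(\tau))=o(v^2)\quad\text{for every }h.
\end{equation}
Then $S(\tau+(h+z)s)-NT(\tau+hs)=S(\tau)-k+zv+o_p(v)$. By \eqref{e:inv} and \eqref{e:reg}, for each $h$,
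\begin{equation}\label{e:equiv}
\Xi(h)\dto G\quad\Longleftrightarrow\quad-(S(\tau)-k)/v\dto G.
\end{equation}
The right-hand side is free of $h$, so it remains to verify \eqref{e:local}.

Tightness of $\Xi(0)$ forces $v\gtrsim\sqrt k$. Indeed, if $v=o(\sqrt k)$ along a subsequence, Theorem \ref{t:main} and \eqref{e:mono} would give $P(|F(\hat\beta(\tau))-\tau|<Ms)\to0$ for every $M$. By orthogonality, with $u=\tau+hs$, the variance in \eqref{e:local} is at most
\[
NT^2E(p_1(u)-p_1(\tau))^2+TN^2E(q_1(u)-q_1(\tau))^2+|h|v.
\]
Each expectation is at most $|h|s$, and it is at most $K^2h^2s^2$ under \eqref{e:lip}. The variance is thus $O(v^2/(ns)+v)$ in general and $O(v^2/n+v)$ under \eqref{e:lip}.
\end{proof}

\section{Proofs of Corollary \ref{c:clt} and Proposition \ref{p:var}}

\begin{proof}[Proof of Corollary \ref{c:clt}]
Take $v=\sqrt V$. Lemma \ref{l:incr} gives $v=o(k)$ and \eqref{e:local}. Lemma \ref{l:clt} gives $(S(\tau)-k)/v\dto N(0,1)$. By \eqref{e:equiv}, $\Xi(0)\dto N(0,1)$. Finally, $\hat Z_{NT}=\Xi(0)\,\tau\beta'(\tau)/(\beta(m\tau)-\beta(\tau))$, and
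\[
\frac{\beta(m\tau)-\beta(\tau)}{\tau\beta'(\tau)}\to\int_1^mx^{-\xi-1}dx=\frac{m^{-\xi}-1}{-\xi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:var}]
Let $B_i=\sum_t(I_{it}(\tau)-\tau)$, so that $NEB_1^2=k(1-\tau)+(1-T^{-1})NER_1^2\le V$. Pass to a subsequence on which $NEB_1^2/V\to c$. Adjoin to $\alpha_i$ an independent, bounded, symmetric variable $\eta_i$. The array $\eta_i(I_{it}-\tau)$ has projections $\eta_iR_i$ and $0$. Lemma \ref{l:clt} yields
\[
V^{-1/2}\sum_i\eta_iB_i\dto N(0,cE\eta_1^2).
\]
The left-hand side has $L^2$ norm at most $\|\eta_1\|_2$, so the convergence extends by truncation to standard normal $\eta_i$. Taking characteristic functions gives $E\exp\{-\theta^2\sum_iB_i^2/(2V)\}\to e^{-c\theta^2/2}$ for all $\theta$. Hence $\sum_iB_i^2=NEB_1^2+o_p(V)$. The same holds for columns, and by \eqref{e:var} the two means add up to $V+k(1-\tau)$.

It remains to replace $\beta(\tau)$ by $\hat\beta(\tau)$. By \eqref{e:inv} and Lemma \ref{l:incr}, $F(\hat\beta(\tau))=\tau+O_p(s)$. On the event $|F(\hat\beta(\tau))-\tau|<hs$, the replacement changes each indicator by at most the variable $J_{it}$ of that lemma. Since $E\sum_i(\sum_tJ_{it})^2+E\sum_t(\sum_iJ_{it})^2=o(V)$ by \eqref{e:J}, we obtain $\hat V/V\pto1$.

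By \eqref{e:inv}, with probability approaching one, the coverage event lies between $\{|S(\tau)-k|<z\hat V^{1/2}\}$ and $\{|S(\tau)-k|\le z\hat V^{1/2}\}$. Lemma \ref{l:clt} gives the limit.
\end{proof}

\subsection{Auxiliary Lemma: Local Increments}

\begin{lemma}\label{l:incr}
Under Assumption \ref{a:lind}, $\sqrt V=o(k)$. For each $h>0$, $J_{it}=I_{it}(\tau+hs)-I_{it}(\tau-hs)$ satisfies
\begin{equation}\label{e:J}
NT^2E\big[E[J_{11}\mid\alpha_1]^2\big]+TN^2E\big[E[J_{11}\mid\gamma_1]^2\big]+NT\,EJ_{11}=o(V).
\end{equation}
Consequently $\Var(\sum_{i,t}\zeta_{it})=o(V)$ for every array with $|\zeta_{it}|\lesssim J_{it}$.
\end{lemma}

\begin{proof}
Since $NE|R_1(\tau)|\le2k$, the assumption at $h=0$ gives $NER_1(\tau)^2\le2\epsilon k\sqrt V+o(V)$, and likewise for columns. Thus $V\le k+4\epsilon k\sqrt V+o(V)$ for every $\epsilon>0$, which proves $\sqrt V=o(k)$.

Next, $TE[J_{11}\mid\alpha_1]=d+2h\sqrt V/N$, where $d=R_1(\tau+hs)-R_1(\tau-hs)$. The variable $d$ inherits the Lindeberg condition, and $NE|d|\le4h\sqrt V$ by \eqref{e:mono}. Hence $NEd^2\le4h\epsilon V+o(V)$ for every $\epsilon>0$. This bounds the first term in \eqref{e:J}, and the second is symmetric. The third equals $2h\sqrt V$. The last assertion follows from the orthogonal decomposition.
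\end{proof}

\subsection{Auxiliary Lemma: Central Limit Theorem for Tail Sums}

\begin{lemma}\label{l:clt}
Let $V$ be any sequence with $V\ge\Var(S(\tau))$. Let $\zeta_{it}$ be a centered array with $|\zeta_{it}|\lesssim I_{it}(\tau)+\tau$, whose projections satisfy the Lindeberg condition displayed in Assumption \ref{a:lind}. If $\Var(\sum_{i,t}\zeta_{it})/V\to\sigma^2$, then $V^{-1/2}\sum_{i,t}\zeta_{it}\dto N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which $k/V\to c$ and the sum of the projections has variance $(\sigma_1^2+o(1))V$. Divided by $\sqrt V$, this sum converges to $N(0,\sigma_1^2)$ by Lindeberg's theorem. The sum of the remainders has variance $O(k)$, so it is negligible if $c=0$.

If $c>0$, then $EL^2=O(k)$. So $\Lambda=O(1)$ with $\bar p=\bar q=\tau$, and Assumption \ref{a:share} holds by Lemma \ref{l:lln}. Apply Lemma \ref{l:key} to the array $\theta\sqrt{k/V}\,\zeta_{it}$, taking for $a_i$ and $b_t$ the projections of $\theta\zeta_{it}/\sqrt V$. The characteristic function of $V^{-1/2}\sum_{i,t}\zeta_{it}$ then converges to $e^{-\theta^2(\sigma^2-\sigma_1^2)/2}e^{-\theta^2\sigma_1^2/2}$.
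\end{proof}

\section{Proof of Theorem \ref{t:be}}\label{s:be}

\begin{proof}
The bound \eqref{e:be1} follows from Lemma \ref{l:be} and \eqref{e:inv}. In the bounded case, $|R_1(u)|\le KT\tau$ and $|C_1(u)|\le KN\tau$ for $u\le3\tau/2$. Therefore
\begin{equation}\label{e:ellK}
\ell(u)\lesssim K\sqrt{r\tau}\,V(u)/V,
\end{equation}
which gives \eqref{e:be3} for the left-hand side of \eqref{e:be1}.

For the left-hand side of \eqref{e:be2}, let $\varrho=\bar\ell^{1/2}+\delta$, or $\varrho=k^{-1/2}+K\sqrt{r\tau}$ in the bounded case. We may assume that $\varrho$ is smaller than any given absolute constant. Let $u=\tau+zs$ with $|u-\tau|\le\tau/2$, and put $d=|R_1(u)-R_1(\tau)|$ and $b=|R_1(u)|+|R_1(\tau)|$. Since $d\le b$, the Cauchy--Schwarz inequality and \eqref{e:mono} give
\[
N|ER_1(u)^2-ER_1(\tau)^2|\le NE[db]\le(NEd)^{1/2}(NEb^3)^{1/2}\le4(|z|\bar\ell)^{1/2}V.
\]
In the bounded case we use instead $NE[db]\le4KT\tau|z|\sqrt V$. Columns are symmetric. Similarly, $NER_1(\tau)^2\le(2k\ell(\tau)V^{3/2})^{1/2}$, so that $\sqrt V/k\lesssim k^{-1/2}+\ell(\tau)$. By \eqref{e:var}, there is thus an absolute constant $c_1$ with
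\[
|V(u)/V-1|\le c_1\varrho(1+|z|),\qquad s/\tau\le c_1\varrho.
\]

Let $z_0=1/(4c_1\varrho)\ge1$. For $|z|\le z_0$ we have $|u-\tau|\le\tau/4$ and $|V(u)/V-1|\le1/2$. Also $\ell(u)\lesssim\varrho$, by \eqref{e:ellK} in the bounded case. Lemma \ref{l:be} at level $u$ and \eqref{e:inv} give
\[
P(F(\hat\beta(\tau))\le u)=\Phi\big(z\sqrt{V/V(u)}\big)+O(\varrho)=\Phi(z)+O(\varrho),
\]
where the last step uses the boundedness of $|z|(1+|z|)e^{-z^2/3}$. For $|z|>z_0$, use monotonicity and $\Phi(-z_0)\lesssim\varrho$.
\end{proof}

\subsection{Auxiliary Lemma: Berry--Esseen Bound for $S(\tau)$}

\begin{lemma}\label{l:be}
If $N,T\ge2$ and $\tau\le3/4$, then $\sup_z|P(S(\tau)-k\le z\sqrt V)-\Phi(z)|\lesssim\ell(\tau)+\delta$.
\end{lemma}

\begin{proof}
Put $\varrho=\ell(\tau)+\delta$, and assume that $\varrho\le1$. We have $V\ge k/4$ and $(N\vee T)\tau\le2\sqrt{r\tau V}$. Also $n^{-1/2}\le\delta$, because $k^{-1/2}(r\tau)^{1/2}=1/n$. Interchanging rows and columns if necessary, assume that $TEC_1^2\le V/2$.

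Let $\mathcal G=\sigma(\gamma_1,\dots,\gamma_T)$, and define
\[
B_i=\sum_t(I_{it}-q_t),\quad A=\sum_{t\ge2}(I_{1t}-q_t),\quad U=\frac{\sum_tC_t}{\sqrt V},\quad\mathcal V=\frac{NE[B_1^2\mid\mathcal G]}{V}.
\]
Then $S-k=\sum_iB_i+\sqrt VU$, and the $B_i$ are i.i.d.\ and centered given $\mathcal G$. Moreover $\mu\equiv E\mathcal V=1-EU^2\in[1/2,1]$.

Let $w_{it}$ be the remainder of $I_{it}-\tau$. Then $B_1=R_1+\sum_tw_{1t}$ and $A=(1-T^{-1})R_1+\sum_{t\ge2}w_{1t}$. Given $\alpha_1$, the $w_{1t}$ are i.i.d., centered, and bounded by $2$, with variance at most $p_1+\tau$. By Rosenthal's inequality, the conditional third absolute moment of either sum of remainders is $\lesssim y^{3/2}+y$, where $y=T(p_1+\tau)\le|R_1|+2T\tau$. Using $|R_1|^{3/2}\le|R_1|^3+|R_1|$, we obtain
\begin{equation}\label{e:third}
NE|B_1|^3+NE|A|^3\lesssim NE|R_1|^3+k+k^{3/2}N^{-1/2}\lesssim\varrho V^{3/2},\qquad NEA^2\le V.
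\end{equation}

\emph{Step 1: conditioning on the columns.} Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. Let $\Psi(a,y)=\Phi(a/\sqrt{y\vee\frac14})$, and let $\dot\Psi(a)$ be its derivative in $y$ at $y=\mu$. The function $\dot\Psi$ is bounded and Lipschitz. Treating $|y-\mu|\le1/4$ and $|y-\mu|>1/4$ separately,
\[
\ind\{y<1/4\}+|\Psi(a,y)-\Psi(a,\mu)-\dot\Psi(a)(y-\mu)|\lesssim\psi(y-\mu).
\]
On $\{\mathcal V\ge1/4\}$, apply the classical Berry--Esseen theorem to $\sum_iB_i$ given $\mathcal G$. Its expected error is $\lesssim\varrho$ by \eqref{e:third}. Lindeberg's replacement argument gives $|E\Psi(z-U,\mu)-\Phi(z)|\lesssim\ell(\tau)$. Altogether,
\begin{equation}\label{e:step1}
|P(S-k\le z\sqrt V)-\Phi(z)|\lesssim\varrho+E\psi(\mathcal V-\mu)+|\mathrm{Cov}(\mathcal V,\dot\Psi(z-U))|.
\end{equation}

\emph{Step 2: the influence of one column.} Expanding $B_1=(I_{11}-q_1)+A$ shows that $\mathcal V-\Delta$ does not depend on $\gamma_1$, where
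\[
\Delta=\frac{N\{q_1(1-q_1)-\tau(1-\tau)\}+2\Gamma}{V},\qquad\Gamma=NE[I_{11}A\mid\mathcal G].
\]
Let $\Delta_t$ be the analogous variable for column $t$. The martingale differences of $\mathcal V$ along $\gamma_1,\dots,\gamma_T$ are $E[\Delta_t\mid\gamma_1,\dots,\gamma_t]-E[\Delta_t\mid\gamma_1,\dots,\gamma_{t-1}]$. The function $\psi$ is even and convex, with
\[
\psi(a+d)\le\psi(a)+\psi'(a)d+2\psi(d),\qquad\psi(a+d)\le2\psi(a)+2\psi(d).
\]
As in von Bahr and Esseen (1965), these inequalities and Jensen's inequality give $E\psi(\mathcal V-\mu)\le8TE\psi(\Delta)$.

The martingale differences $e_t$ of $\dot\Psi(z-U)$ satisfy $|e_t|\lesssim(|C_t|+E|C_t|)/\sqrt V$. Each $e_t$ integrates to zero in $\gamma_t$, so the covariance in \eqref{e:step1} equals $\sum_tE[\Delta_te_t]$.

Suppose that we can write
\begin{equation}\label{e:split}
\Delta=\Delta'+\Delta'',\qquad TE\Delta'^2\lesssim\varrho^2,\qquad TE|\Delta''|^{3/2}\lesssim\varrho.
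\end{equation}
Since $\psi(x)\le\min\{x^2,2|x|^{3/2}\}$, we then have $TE\psi(\Delta)\lesssim\varrho$. By H\"older's inequality, the covariance is $\lesssim\varrho+\varrho^{2/3}\ell(\tau)^{1/3}\lesssim\varrho$. So it remains to prove \eqref{e:split}. The first summand of $\Delta$ is at most $|C_1|/V$ in absolute value, and $TEC_1^2/V^2\lesssim1/k$. We assign it to $\Delta'$.

\emph{Step 3: splitting $\Gamma$.} For an event $\mathcal E$ determined by $(\alpha_1,\gamma_1)$, put $\Gamma(\mathcal E)=NE[I_{11}\ind_{\mathcal E}A\mid\mathcal G]$. Since $E[I_{11}\mid\mathcal G]=q_1$, the conditional H\"older inequality gives the first two of the bounds
\begin{align}
TE\Gamma(\mathcal E)^2&\le NT\,E[I_{11}\ind_{\mathcal E}Nq_1A^2],\label{e:g1}\\
TE|\Gamma(\mathcal E)|^{3/2}&\le NT\,E[I_{11}\ind_{\mathcal E}(Nq_1)^{1/2}|A|^{3/2}]\le NT\,E[I_{11}\ind_{\mathcal E}\{(Nq_1)^2+A^2\}],\label{e:g2}\\
TE\Gamma(\mathcal E)^2&\le NT\,E[I_{11}\ind_{\mathcal E}]\,V.\label{e:g3}
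\end{align}
For the third, $\Gamma(\mathcal E)^2\le NE[I_{11}\ind_{\mathcal E}\mid\gamma_1]\cdot NE[A^2\mid\mathcal G]$, and the two factors are independent. We will also use $E[I_{11}\mid\alpha_1,A]=p_1$, together with
\begin{equation}\label{e:heavy}
NE[Tp_1\ind\{p_1>2\tau\}A^2]\le2NE[|R_1|A^2]\lesssim\varrho V^{3/2},\qquad TE[(Nq_1)^3\ind\{q_1>2\tau\}]\le8\varrho V^{3/2}.
\end{equation}

Suppose first that $\sqrt{r\tau}\le n^{-1/4}$, so that $(N\vee T)\tau\lesssim\varrho\sqrt V$. By \eqref{e:third} and \eqref{e:heavy}, $NT\,E[I_{11}A^2]\lesssim\varrho V^{3/2}$. Take $\mathcal E=\{q_1>2\tau\}$ and $\Delta''=2\Gamma(\mathcal E)/V$. Then \eqref{e:g2} and \eqref{e:heavy} bound $\Delta''$ as required, and \eqref{e:g1} gives $TE\Gamma(\mathcal E^c)^2\lesssim N\tau\varrho V^{3/2}\lesssim\varrho^2V^2$.

Otherwise $n^{-1/4}\le\varrho$, so $\eta\equiv2\tau+n^{-1/2}\lesssim\varrho^2$. Take $\mathcal E=\{p_1>2\tau,\,q_1>2\tau\}$ and $\Delta''=2\Gamma(\mathcal E)/V$. Again \eqref{e:g2} and \eqref{e:heavy} bound $\Delta''$. Partition $\mathcal E^c$ into three events contained in
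\[
\{p_1\le2\tau,\,q_1\le\eta\},\qquad\{p_1\le\eta,\,q_1\le2\tau\},\qquad\{p_1\vee q_1>\eta\}.
\]
For the first two, the right-hand side of \eqref{e:g1} is at most $2k\eta V\lesssim\varrho^2V^2$. For the third, note that
\[
NT\,E[p_1\ind\{p_1>\eta\}]\le\frac{4NT\,\Var(p_1)}{\eta}\le\frac{4V}{T\eta}\le4Vn^{-1/2},
\]
and likewise for $q_1$. So the right-hand side of \eqref{e:g3} is $\lesssim\varrho^2V^2$. This proves \eqref{e:split} in both cases.
\end{proof}

\section{Proofs of Propositions \ref{p:gauss} and \ref{p:sharp}}

\begin{proof}[Proof of Proposition \ref{p:gauss}]
Assumption \ref{a:rv} holds with $\xi=0$. Let $b=\Phi^{-1}(1-1/N)\sim\sqrt{2\log N}$, and let $u\sim\tau$. Then $p_1(u)=\Phi((\beta(u)-\alpha_1)/\sqrt2)$, $\beta(u)\sim-\sqrt{3\kappa}\,b$, and $\beta(u)-\beta(\tau)=o(1/b)$. For fixed $j\ge1$, Laplace's method gives
\[
-\frac{\log Ep_1(u)^j}{\log N}\to\min_x\Big\{x^2+\frac j2(\sqrt{3\kappa}-x)_+^2\Big\}=\frac{3j\kappa}{j+2}.
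\]
Hence $V=N^{3-3\kappa/2+o(1)}$. For every $\kappa<2$, this gives $k=o(V)$ and $V=o(k^2)$.

The Lyapunov ratio $NE|R_1(u)|^j/V^{j/2}$ is at most $N^{e(j)+o(1)}$, where
\[
e(j)=1-\frac{3j\kappa}{j+2}-\frac j2+\frac{3j\kappa}4,\qquad e(2)=0,\qquad e'(2)=\frac{3\kappa}8-\frac12.
\]
If $\kappa<4/3$, the ratio vanishes for $j$ slightly above $2$. This proves (i).

Now let $4/3<\kappa<2$ and $\lambda=(\sqrt{3\kappa}-1)/2\in(1/2,1)$. Put
\[
v_*=N\Phi((\beta(\tau)+b)/\sqrt2)=N^{1-2\lambda^2+o(1)},\qquad\pi=Tp_1(u)/v_*,
\]
and write $\alpha_1=-b-x/b$. The density of $x$ is $(1+o(1))N^{-1}e^{-x-x^2/(2b^2)}$, with the $o(1)$ free of $x$. As a function of $x$, $\log\pi$ is concave. By Mills' ratio, it tends to zero at $x=0$, and its derivative tends to $\lambda$ locally uniformly. So $\pi\to e^{\lambda x}$ pointwise, and $\pi\le2e^{\lambda_Nx}$ for all $x$, where $\lambda_N\to\lambda$. Since $1/2<\lambda<1$, dominated convergence gives
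\[
NE[e^{\im\theta\pi}-1-\im\theta\pi]\to\int_{\mathbb R}\big(e^{\im\theta e^{\lambda x}}-1-\im\theta e^{\lambda x}\big)e^{-x}dx.
\]
The limit is the exponent of a centered stable law of index $1/\lambda$. Also $N(E\pi)^2=N^{2+\kappa-2\sqrt{3\kappa}+o(1)}\to0$. It follows that $\sum_iR_i(u)/v_*$ converges to this law, and $L(u)/v_*$ to the sum of two independent copies of it.

Finally, $v_*/k=N^{-(\sqrt3-\sqrt\kappa)^2/2+o(1)}\to0$ and $v_*^2/k=N^{\kappa-4\lambda^2+o(1)}$. The exponent $\kappa-4\lambda^2$ is positive in case (ii) and negative in case (iii). Apply Theorem \ref{t:limits}(i) with $v=v_*$ and $v=\sqrt k$, respectively. In case (iii), $\hat Z_{NT}=O_p(\sqrt{k/V})=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Let $a=N^{-1/2}\sum_i\alpha_i$, $b=N^{-1/2}\sum_t\gamma_t$, and $\mu=(a+b+\sqrt\tau\,ab)/3$. Given the factors, $S(\tau)$ is a sum of independent indicators with mean $k+\sqrt k\mu$. Its conditional variance is $k(1+O(\tau))+\sqrt k\mu$, and is at least $k/4$ eventually. The conditional Berry--Esseen theorem, \eqref{e:inv}, and a Taylor expansion give
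\[
P(\hat\beta(\tau)\le\beta(\tau))=E\Phi(\mu)+O(\tau+k^{-1/2})=\frac12+\frac{\sqrt\tau}3E\Big[ab\,\Phi'\Big(\frac{a+b}3\Big)\Big]+O(\tau+k^{-1/2}).
\]
Here $k^{-1/2}=o(\sqrt\tau)$. By the central limit theorem, uniform integrability, and Gaussian integration by parts, the expectation tends to $\frac19E\Phi'''(\sqrt2Z/3)$. This is $\frac19$ times the second derivative at zero of the $N(0,11/9)$ density, which is negative.
\end{proof}

\section{Proof of Theorem \ref{t:qr}}\label{s:qr}

\begin{proof}
We follow the convexity argument of Chernozhukov (2005) and CKS. Since $X$ contains a constant, $V\ge\Var(S(\tau))$. The expected norms of the projections of the score add up to $O(k)$. So the first part of the proof of Lemma \ref{l:incr} gives $\sqrt V=o(k)$, and the rest of that lemma holds unchanged. Lemma \ref{l:clt} and the Cram\'er--Wold device give $W/\sqrt V\dto N(0,\Omega)$ along the stated subsequences.

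Put $e_{it}=Y_{it}-X_{it}'\beta(\tau)$ and $c=sg(\tau)$. By the identity of Knight (1998), for fixed $z$, almost surely,
\[
Q(z)\equiv\frac1{c\sqrt V}\sum_{i,t}\{\rho_\tau(e_{it}-cX_{it}'z)-\rho_\tau(e_{it})\}=\frac{z'W}{\sqrt V}+\frac1{\sqrt V}\sum_{i,t}\zeta_{it},
\]
where
\[
\zeta_{it}=\int_0^{X_{it}'z}(\ind\{e_{it}\le ca\}-\ind\{e_{it}\le0\})\,da.
\]
Assumption \ref{a:x} and $s=o(\tau)$ give $x'\{\beta(\tau+hs)-\beta(\tau)\}=c\{hH(x)+o(1)\}$, uniformly in $x$ and in bounded $h$. This has two consequences. First, $P(e_{11}\le ca\mid X_{11})=\tau+s\{a/H(X_{11})+o(1)\}$ uniformly in bounded $a$, so $NT\,E\zeta_{11}/\sqrt V\to z'\mathcal Q_Hz/2$. Second, $|\zeta_{it}|\lesssim J_{it}$ for a large enough fixed $h$, so $\Var(\sum_{i,t}\zeta_{it})=o(V)$ by Lemma \ref{l:incr}. Thus, for each $z$,
\[
Q(z)=z'W/\sqrt V+\tfrac12z'\mathcal Q_Hz+o_p(1).
\]
Suppose that a convex random function has such a pointwise expansion, with a tight linear coefficient and a positive definite quadratic part. Then its minimizer is within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). Since $Q$ is convex and is minimized at $(\hat\beta(\tau)-\beta(\tau))/c$, the theorem follows.
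\end{proof}

\end{document}
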